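\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Coro}{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}
\newtheorem{Cond}{Condition}
\newtheorem{Example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Zd}{{\mathbb Z^d}}
\newcommand{\G}{\mathbb G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}

\title{On the contiguity of unordered samples from linear random fields to independent samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

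\begin{document}\sloppy
\maketitle

\begin{abstract}
A kernel density estimator depends only on the unordered set of observed values. We compare the law of this set for a linear random field on $\Zd$ with its law for i.i.d.\ data with the same marginal. The field need not be causal. We assume that it has an absolutely summable autoregressive representation, and that the innovations have finite variance and a positive density whose score has increments of at most linear growth. For summable coefficients, the values falling in a subset $B$ of a fixed compact interval have relative entropy at most a constant times the probability of $B$, for every finite sampling region. For strongly log-concave innovations whose log-density has bounded second and third derivatives, the entire unordered sample has bounded relative entropy. In both cases the two laws are mutually contiguous, and we identify the limiting likelihood ratio. Consequently, any i.i.d.\ limit theorem for these values that is insensitive to root-$N$ perturbations of the density also holds for the field. The entropy bounds extend to long memory with an explicit factor.
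\end{abstract}

\section{Introduction}

Let $\{X_i\}_{i\in\Zd}$ be a stationary random field whose marginal law $\mu$ has a density $p$. Suppose it is observed on finite sets $\Lambda_n\subset\Zd$ with $N=|\Lambda_n|\to\infty$, and consider the kernel estimator
\[
f_n(x)=\frac1{Nb_n}\sum_{i\in\Lambda_n}K\Big(\frac{x-X_i}{b_n}\Big).
\]
Here $K$ is a continuous probability density with compact support, and the bandwidths $b_n\in(0,1]$ satisfy
\begin{equation}\label{eq:bn}
b_n\to0,\qquad Nb_n\to\infty.
\end{equation}
We write $\tilde f_n$ for the same estimator computed from $N$ independent variables with law $\mu$.

The study of $\tilde f_n$ goes back to Rosenblatt~\cite{Ros} and Parzen~\cite{Par}. For dependent data, the basic question has been whether the i.i.d.\ limit
\begin{equation}\label{eq:AN}
(Nb_n)^{1/2}\big(f_n(x)-\E f_n(x)\big)\Rightarrow\cN(0,\sigma_x^2),\qquad \sigma_x^2=p(x)\int K^2,
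\end{equation}
survives. Much of this work concerns linear fields
\begin{equation}\label{eq:X}
X_i=\sum_{j\in\Zd}a_{i-j}\epsilon_j
\end{equation}
with i.i.d.\ innovations. Wu and Mielniczuk~\cite{WM} treated causal sequences. Fields were studied by Hallin et al.~\cite{HLT}, El Machkouri~\cite{EM}, and Wang and Woodroofe~\cite{WW}. The last paper asks whether summability of the coefficients suffices for~\eqref{eq:AN} when $d\ge2$, and it leaves long memory open. Other features of the estimator have required separate arguments. For instance, Liu and Wu~\cite{LW} extended the maximal deviation theorem of Bickel and Rosenblatt~\cite{BR} to causal time series.

These results all return the i.i.d.\ answer, a phenomenon that Hart~\cite{Hart} called whitening by windowing. The closest earlier explanation is due to Neumann~\cite{Neu}. For a class of geometrically mixing time series, he coupled the data with an i.i.d.\ sample so that the two unordered samples differ in $O(N^{1/2}\log N)$ points, spread evenly over the line. His construction proceeds along the time axis, and it does not compare the probabilities of arbitrary events. In another direction, Han and Niles-Weed~\cite{HN} bounded the $\chi^2$-divergence between a randomly permuted sample and an i.i.d.\ one, when the observations are independent but not identically distributed.

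In this paper we compare the laws of the unordered samples themselves, with no smoothing or binning. We consider invertible fields~\eqref{eq:X} with a regular positive innovation density (Conditions~\ref{c:U} and~\ref{c:AR}). For summable coefficients we prove the following.
\begin{itemize}
\item The values in a window of length $b$ around a fixed point are within $O(b^{1/2})$ in total variation of their i.i.d.\ counterparts, however many values the window contains.
\item The values in a compact interval are mutually contiguous with their i.i.d.\ counterparts. Under a further convexity condition, which Gaussian innovations satisfy, so is the full vector of order statistics.
\item In these two settings, the likelihood ratio is asymptotically that of the Gaussian limits of the two empirical processes. Thus the dependence is visible only through linear statistics at the scale $N^{-1/2}$.
\end{itemize}
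The last statement gives a general rule for transferring limit theorems from i.i.d.\ data to the field. Asymptotic normality under~\eqref{eq:bn} alone and the Bickel--Rosenblatt theorem become short corollaries, for arbitrary sampling regions. We know of no published contiguity theorem for the full order statistics, even of a Gaussian AR(1) sequence.

Our proofs use no ordering of $\Zd$. We ask how the likelihood of the unordered sample changes when one value is moved. The answer is a conditional expectation of an average over all sites, so a variance bound controls it to order $N^{-1/2}$. This is exactly the accuracy that the tensorization of entropy requires. On compact intervals we use an identity of Georgii--Nguyen--Zessin type~\cite{NZ}; such identities were applied to point process approximation by Schuhmacher and Stucki~\cite{SS}. Writing a score as a conditional expectation is a familiar device in entropic limit theorems~\cite{Bar,KHJ}. On the whole line we combine it with an identity that exchanges the values at two sites.

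The entropy bounds remain valid under long memory. They then give~\eqref{eq:AN} for all bandwidths below an explicit threshold.

Section~\ref{s:main} states the results, and Section~\ref{s:ex} gives applications and counterexamples. Section~\ref{s:lr} contains a general theorem on symmetric likelihood ratios. The main results are proved in Section~\ref{s:cont}, using three lemmas established in Section~\ref{s:proofs}.

\section{Assumptions and the main results}\label{s:main}

The first two conditions are in force in all our results on the field~\eqref{eq:X}.

\begin{Cond}\label{c:U}
The innovations have mean zero, finite variance and density $e^{-U}$. The function $U:\R\to\R$ is locally absolutely continuous, and a version of its derivative satisfies
\[
|U'(x)-U'(y)|\le C(1+|x-y|),\qquad x,y\in\R.
\]
\end{Cond}

\begin{Cond}\label{c:AR}
We have $a\in\ell^2(\Zd)$, and there is $c\in\ell^1(\Zd)$ with $\sum_kc_ka_{i-k}=\ind_{\{i=0\}}$. Thus $\epsilon_j=\sum_kc_{j-k}X_k$.
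\end{Cond}

The third is needed only to control the extreme observations.

\begin{Cond}\label{c:conv}
$U\in C^3(\R)$, the derivatives $U''$ and $U'''$ are bounded, and $\inf U''>0$.
\end{Cond}

For a nonempty finite set $\Lambda\subset\Zd$ with $N$ elements and a Borel set $B\subset\R$, let
\[
\Xi=\sum_{i\in\Lambda}\ind_B(X_i)\,\delta_{X_i}
\]
be the unordered collection of values in $B$. Let $P_\Lambda^B$ be its law, and let $Q_\Lambda^B$ be its law when the $X_i$ are replaced by i.i.d.\ variables with law $\mu$. Write $H(P|Q)=\int\log(\mathrm dP/\mathrm dQ)\dd P$, and set
\[
v_\Lambda=\frac1N\sum_{j\in\Zd}\Big(\sum_{i\in\Lambda}|a_{i-j}|\Big)^2,
\qquad\text{so that}\quad \|a\|_2^2\le v_\Lambda\le\|a\|_1^2.
\]

\begin{Thm}\label{t:local}
Assume Conditions~\ref{c:U} and~\ref{c:AR}, and let $J$ be a compact interval. There is a constant $C$ such that, for all finite $\Lambda$ and all Borel $B\subset J$,
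\[
H(P_\Lambda^B|Q_\Lambda^B)\le C\,v_\Lambda\,\mu(B).
\]
\end{Thm}

\begin{Thm}\label{t:global}
Assume Conditions~\ref{c:U}--\ref{c:conv}. There is a constant $C$ such that, for all finite $\Lambda$,
\[
\frac1{CN}\Var\Big(\sum_{i\in\Lambda}X_i\Big)-C\le H(P_\Lambda^\R|Q_\Lambda^\R)\le C\,v_\Lambda.
\]
\end{Thm}

For a nondegenerate interval $J$, let $\cD$ be the space of smooth functions with compact support in the interior of $J$. Let $\mathcal L$ be the closure in $L^2(\mu)$ of $\{h-\int h\dd\mu:h\in\cD\}$.

\begin{Thm}\label{t:cont}
Assume Conditions~\ref{c:U} and~\ref{c:AR}, $a\in\ell^1$ and $N=|\Lambda_n|\to\infty$. Let $J$ be a nondegenerate compact interval, or let $J=\R$ and assume also Condition~\ref{c:conv}. Put $P_n=P_{\Lambda_n}^J$ and $Q_n=Q_{\Lambda_n}^J$.
\begin{itemize}
\item[(i)] For all events $A_n$, $P_n(A_n)\to0$ if and only if $Q_n(A_n)\to0$.
\item[(ii)] Let $T_n$ be measurable functions of $\Xi$ with values in a metric space. Suppose that, for each $h\in\cD$, we have $T_n\Rightarrow T$ under i.i.d.\ sampling from the density proportional to $p\exp(h/\sqrt N)$, where the law of $T$ does not depend on $h$. Then $T_n\Rightarrow T$ under $P_n$.
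\item[(iii)] Suppose that $\lambda_k=\lim_n|\Lambda_n\cap(\Lambda_n+k)|/N$ exists for all $k\in\Zd$ (for cubes, $\lambda_k=1$). Then
\begin{equation}\label{eq:Gamma}
\Gamma(h)=\sum_{k\in\Zd}\lambda_k\Cov\big(h(X_0),h(X_k)\big),\qquad h\in\cD,
\end{equation}
is the quadratic form of a bounded self-adjoint operator on $\mathcal L$. This operator has an orthonormal eigenbasis, with eigenvalues $\gamma_r>0$ satisfying $\sum_r(\gamma_r-1)^2<\infty$. Under $Q_n$,
\begin{equation}\label{eq:LR}
\frac{\mathrm dP_n}{\mathrm dQ_n}\Rightarrow\prod_{r\ge1}\gamma_r^{-1/2}\exp\Big\{\frac12\Big(1-\frac1{\gamma_r}\Big)\zeta_r^2\Big\},
\end{equation}
where the $\zeta_r$ are independent standard normal variables.
\end{itemize}
\end{Thm}

\begin{Rem}
Some comments on the hypotheses are in order.
\begin{itemize}
\item[(i)] Condition~\ref{c:U} covers the Gaussian, logistic and Laplace laws, and Student laws with more than two degrees of freedom.
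\item[(ii)] If $a\in\ell^1$, then by Wiener's lemma Condition~\ref{c:AR} says that $\hat a(t)=\sum_ka_ke^{\mathrm ik\cdot t}$ has no zero on the torus. No rate of decay is required.
\item[(iii)] If $a\ge0$, then $v_\Lambda=\Var(\sum_{i\in\Lambda}X_i)/(N\E\epsilon_0^2)$. Theorem~\ref{t:global} then shows that $1+H(P_\Lambda^\R|Q_\Lambda^\R)$ has exact order $v_\Lambda$. In particular, it is bounded along cubes if and only if $a\in\ell^1$.
\end{itemize}
\end{Rem}

Constants $C$ and $O(\cdot)$ terms may depend on $U$, $a$ and fixed objects such as $J$ and $K$. They are nonrandom, and they never depend on $\Lambda$, $B$ or $n$.

\section{Examples and discussions}\label{s:ex}

We begin with the estimator at a point.

\begin{Coro}\label{co:point}
Assume Conditions~\ref{c:U} and~\ref{c:AR}, and fix $x\in\R$. The laws of $f_n(x)$ and $\tilde f_n(x)$ are within $C(b_nv_{\Lambda_n})^{1/2}$ in total variation. The Kolmogorov distance between the two sides of~\eqref{eq:AN} is at most
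\[
C\big\{(Nb_n)^{-1/2}+(b_nv_{\Lambda_n})^{1/2}\big\}.
\]
In particular, if $a\in\ell^1$, then~\eqref{eq:bn} implies~\eqref{eq:AN}.
\end{Coro}

\begin{proof}
The density $p$ is positive and locally Lipschitz, by Lemma~\ref{l:W} below. Apply Theorem~\ref{t:local} with $B=x-b_n\operatorname{supp}K$, and then Pinsker's inequality. For the second claim, the variable $b_n^{-1/2}K((x-X_0)/b_n)$ is bounded by $Cb_n^{-1/2}$ and has variance $\sigma_x^2+O(b_n)$. The classical Berry--Esseen theorem therefore gives the bound $C\{(Nb_n)^{-1/2}+b_n\}$ for $\tilde f_n(x)$.
\end{proof}

The next corollary concerns the whole curve.

\begin{Coro}\label{co:curve}
Assume Conditions~\ref{c:U} and~\ref{c:AR} and $a\in\ell^1$. Let $J_0$ be a compact interval, and put $r_n=N^{-1/2}+(Nb_n)^{-1}\log N$. Let $\Psi_n:C(J_0)\to\R$ have Lipschitz constants $o(1/r_n)$ for the supremum norm. If $\Psi_n(\tilde f_n)\Rightarrow T$, then $\Psi_n(f_n)\Rightarrow T$.
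\end{Coro}

\begin{proof}
Choose a compact interval $J$ containing all the sets $J_0-b_n\operatorname{supp}K$. Fix $h\in\cD$, and let $p_n$ be the density proportional to $p\exp(h/\sqrt N)$. Then $|p_n-p|\le Cp/\sqrt N$. Take independent, maximally coupled pairs $(Y_i,Y_i')$ with marginals $p$ and $p_n$.

Cover $J$ by $O(1/b_n)=O(N)$ intervals of length $b_n$. For each interval, the number of $i$ such that $Y_i\ne Y_i'$ and one of the two lies in the interval is binomial, with mean at most $C\sqrt N b_n$. By Chernoff's bound, the largest of these numbers is $O_P(\sqrt Nb_n+\log N)$. The two estimators thus differ by $O_P(r_n)$ uniformly on $J_0$, and Theorem~\ref{t:cont}(ii) applies.
\end{proof}

\begin{Example}
For constants $d_n$, consider the maximal deviation
\[
\sqrt{2\log(1/b_n)}\,\Big(\sup_{x\in J_0}\frac{\sqrt{Nb_n}}{\sigma_x}\,|f_n(x)-\E f_n(x)|-d_n\Big).
\]
We have $\E f_n=\E\tilde f_n$, and the Lipschitz constant is $O(\sqrt{Nb_n\log(1/b_n)})$. This is $o(1/r_n)$ when $Nb_n/\log^3N\to\infty$. For such bandwidths, the Gumbel limit of~\cite{BR} holds for the fields of Corollary~\ref{co:curve} whenever it holds for i.i.d.\ data with density $p$.

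Statements of convergence in probability transfer with no verification at all, by Theorem~\ref{t:cont}(i). With $J=\R$, this applies for instance to Stone's theorem~\cite{Stone} on the asymptotic optimality of the cross-validated bandwidth, read in probability.
\end{Example}

\begin{Example}
Let $X$ be a centered stationary Gaussian field with absolutely summable correlations $\varrho_k$ and an everywhere positive spectral density. By the Wiener--L\'evy theorem, the square root of this density and its reciprocal have summable Fourier coefficients. So Theorem~\ref{t:cont} applies with $J=\R$. On cubes, the eigenfunctions in~\eqref{eq:Gamma} are the Hermite polynomials, and
\[
\gamma_r=\sum_{k\in\Zd}\varrho_k^{\,r}.
\]
For the AR(1) sequence with parameter $\varrho$, this gives $\gamma_r=(1+\varrho^r)/(1-\varrho^r)$.
\end{Example}

\begin{Example}
Let $\sum_ka_kz^k=\prod_{\tau=1}^d(1-z_\tau)^{-\delta_\tau}$ with $0<\delta_\tau<1/2$. This long memory field satisfies Condition~\ref{c:AR}. On cubes of side $n$ we have $v_{\Lambda_n}\asymp n^{2\delta}$, where $\delta=\sum_\tau\delta_\tau$. Under Condition~\ref{c:U}, Corollary~\ref{co:point} gives~\eqref{eq:AN} whenever $n^db_n\to\infty$ and $n^{2\delta}b_n\to0$. For $d=1$ this is the small-bandwidth regime of~\cite{WM}.
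\end{Example}

The next two examples show that neither Condition~\ref{c:AR} nor Condition~\ref{c:conv} can simply be deleted when $J=\R$. In both, $d=1$ and $\Lambda_n=\{1,\dots,n\}$.

\begin{Example}\label{ex:band}
Take Gaussian innovations and a smooth, even, real $\hat a$ supported in $[-1/2,1/2]$, with $\hat a(0)\ne0$. The coefficients decay faster than every power. Let $k=\lfloor n/2\rfloor$. Since $|1-e^{\mathrm it}|\le1/2$ on the support of $\hat a$, the $k$th differences of $X$ have variance at most $C4^{-k}$. With probability tending to one, the sample therefore admits an ordering in which all $n-k$ differences of order $k$ are at most $(2/3)^k$ in absolute value.

For i.i.d.\ data in a given order, each successive difference contains a new variable with coefficient one. The same event then has probability at most $n!\,\{C(2/3)^k\}^{n-k}\to0$. Hence the two laws are asymptotically singular.
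\end{Example}

\begin{Example}
Let $X_i=X_{i-1}/2+\epsilon_i$, with Student innovations having $s>2$ degrees of freedom. By the point process limit of Davis and Resnick~\cite{DR}, the maximum $M_n$ has order $n^{1/s}$, and the sample contains a value $M_n/2+o_P(n^{1/s})$. For i.i.d.\ data, the rescaled large values converge to a Poisson process with diffuse intensity. That process almost surely has no point at half its maximum, so contiguity fails on $\R$. It still holds on every compact interval.
\end{Example}

\begin{Rem}
For causal fields, the condition $\sum_i|i|^q|a_i|<\infty$ is used in~\cite{EM} with $q=5d/2$. It is used in~\cite{WW} with $q>d$, together with a restriction on $b_n$ beyond~\eqref{eq:bn}. Corollary~\ref{co:point} allows $q=0$ and needs only~\eqref{eq:bn}. However, those papers require neither invertibility nor a positive innovation density, so the hypotheses are not nested. We do not know whether Condition~\ref{c:AR} can be removed for shrinking windows.
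\end{Rem}

\begin{Rem}
Marton's inequality~\cite{Mar} couples a law $P$ on $\R^N$ with a product law $Q$ so that on average at most $(NH(P|Q)/2)^{1/2}$ coordinates differ. Under the conditions of Theorem~\ref{t:global}, a randomly ordered sample from the field thus becomes exactly i.i.d.\ after changing on average $O((Nv_\Lambda)^{1/2})$ entries. This is an analogue for fields of the global count in~\cite{Neu}.
\end{Rem}

\section{A limit theorem for symmetric likelihood ratios}\label{s:lr}

Let $(E,\nu)$ be a standard Borel probability space, and let $L$ be a symmetric probability density with respect to $\nu^N$. For a finite measurable partition $\cP$ of $E$, let $\Pi$ be conditional expectation given $\cP$, and let $\Pi_i$ be $\Pi$ acting on the $i$th coordinate. Define
\[
\cE(L,\cP)=N\big\|\sqrt L-\Pi_1\sqrt L\big\|^2_{L^2(\nu^N)}.
\]
We write $\cE(L)$ when $\cP$ is the trivial partition.

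In this section $N=N_n\to\infty$, $Q_n=\nu^N$ and $P_n=L_nQ_n$, with $L_n$ symmetric. Put $\G_n(h)=N^{-1/2}\sum_{i\le N}(h(y_i)-\int h\dd\nu)$. Let $\cD$ be a linear space of bounded functions whose centered versions are dense in $L_0^2(\nu)$, the mean-zero subspace of $L^2(\nu)$.

\begin{Thm}\label{t:abs}
Suppose that
\begin{equation}\label{eq:hyp}
\sup_n\big\{H(P_n|Q_n)+\cE(L_n)\big\}<\infty,\qquad \inf_{\cP}\,\sup_n\cE(L_n,\cP)=0.
\end{equation}
\begin{itemize}
\item[(i)] If $F_n$ are uniformly bounded and $\int F_ne^{\G_n(h)}\dd Q_n\to0$ for all $h\in\cD$, then $\int F_n\dd P_n\to0$.
\item[(ii)] Suppose also that $\G_n(h)\Rightarrow\cN(0,\Gamma(h))$ under $P_n$ for all $h\in\cD$. Then the conclusions of Theorem~\ref{t:cont}(iii) hold on $L_0^2(\nu)$, and $P_n$ and $Q_n$ are mutually contiguous.
\end{itemize}
\end{Thm}

\begin{proof}
Write the Hoeffding decomposition of $\sqrt{L_n}$ as
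\[
\sqrt{L_n}=\sum_{r=0}^N\mathcal U_{N,r}(\varphi_{n,r}),\qquad
\mathcal U_{N,r}(\varphi)=\binom Nr^{-1/2}\sum_{i_1<\dots<i_r}\varphi(y_{i_1},\dots,y_{i_r}).
\]
The kernels are symmetric and have mean zero in each variable, and we set $\varphi_{n,r}=0$ for $r>N$. By orthogonality,
\[
\sum_r\|\varphi_{n,r}\|^2=1,\qquad\sum_rr\|\varphi_{n,r}\|^2=\cE(L_n).
\]
The $\Pi_i$ are commuting orthogonal projections, so
\[
\sum_r\|\varphi_{n,r}-\Pi^{\otimes r}\varphi_{n,r}\|^2=\big\|\sqrt{L_n}-\Pi_1\cdots\Pi_N\sqrt{L_n}\big\|^2\le\cE(L_n,\cP).
\]
Each $\Pi^{\otimes r}$ has finite rank. Hence~\eqref{eq:hyp} makes the sequence of vectors $(\varphi_{n,r})_{r\ge0}$ relatively compact in $\bigoplus_rL^2(\nu^r)$. It suffices to prove the theorem along subsequences on which it converges, say to $(\varphi_r)$.

Let $\G$ be an isonormal Gaussian process on $L_0^2(\nu)$, extended by zero on constants, and let $I_r$ denote its multiple Wiener integrals. For finitely many fixed degenerate square-integrable kernels, the variables $\mathcal U_{N,r}(\varphi)$ converge jointly in law under $Q_n$ to $I_r(\varphi)/\sqrt{r!}$; see Dynkin and Mandelbaum~\cite{DM}. Truncating the expansion, we obtain under $Q_n$
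\begin{equation}\label{eq:joint}
\big(L_n,\G_n(h_1),\dots,\G_n(h_s)\big)\Rightarrow\big(L_\infty,\G(h_1),\dots,\G(h_s)\big)
\end{equation}
for all $h_1,\dots,h_s\in\cD$. Here $L_\infty=(\sum_rI_r(\varphi_r)/\sqrt{r!})^2$ is a function of $\G$. The entropy bound makes $L_n$ uniformly integrable. By Hoeffding's inequality, so is $e^{\G_n(h)}$ for each $h\in\cD$.

(i) The linear span of $\{e^{\G(h)}:h\in\cD\}$ is dense in $L^1(\sigma(\G))$. Given $\varepsilon>0$, choose a finite combination with $\E|L_\infty-\sum_lt_le^{\G(h_l)}|<\varepsilon$. By~\eqref{eq:joint} and uniform integrability,
\[
\limsup_n\int\Big|L_n-\sum_lt_le^{\G_n(h_l)}\Big|\dd Q_n<\varepsilon.
\]
Integrating against $F_n$ gives (i).

(ii) Weight the law of $\G$ by $L_\infty$. By~\eqref{eq:joint} and uniform integrability, $\{\G(h)\}_{h\in\cD}$ is then a centered Gaussian family with variances $\Gamma(h)$. Evaluate $\G$ on an orthonormal basis of centered elements of $\cD$. We obtain a centered Gaussian law on $\R^{\mathbb N}$ that has density $L_\infty$ with respect to the standard one.

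By the Feldman--H\'ajek theorem~\cite{Bog}, such a law is equivalent to the standard one, and its covariance is an invertible operator that differs from the identity by a Hilbert--Schmidt operator. Let $(e_r)$ be an orthonormal eigenbasis, with eigenvalues $\gamma_r$. The variables $\zeta_r=\G(e_r)$ are independent under both laws, with variances $1$ and $\gamma_r$ respectively. By martingale convergence, $L_\infty$ is the product in~\eqref{eq:LR}. Its law depends only on $\Gamma$. Finally, $L_\infty>0$ almost surely and $\E L_\infty=1$, so Le Cam's first lemma gives mutual contiguity.
\end{proof}

\section{Contiguity by moving one observation}\label{s:cont}

Conditions~\ref{c:U} and~\ref{c:AR} are assumed from now on. Invertibility allows us to change the field at some sites and leave it fixed at all the others. For a finite set $I\subset\Zd$, let $\cH_I=\sigma(X_k:k\notin I)$.

\begin{Lem}\label{l:cond}
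Given $\cH_I$, the vector $(X_k)_{k\in I}$ has a positive density proportional to
\begin{equation}\label{eq:q}
(x_k)_{k\in I}\mapsto\exp\Big\{-\sum_j\Big[U\Big(\epsilon_j+\sum_{k\in I}c_{j-k}(x_k-X_k)\Big)-U(\epsilon_j)\Big]\Big\}.
\end{equation}
\end{Lem}

We write $q_k(x)$ for this density when $I=\{k\}$, and $q_{ik}(x,y)$ for that of $(X_i,X_k)$. We use the version $p=\E q_0$ of the marginal density.

Given $B$, replace every value outside $B$ by a symbol $*$. Let $E=B\cup\{*\}$, and let $\nu$ be the image of $\mu$ on $E$. When $B=\R$, we simply take $(E,\nu)=(\R,\mu)$. List the $N$ resulting values in an independent, uniformly random order. By Lemma~\ref{l:cond} and successive conditioning, the list has a density $L$ with respect to $\nu^N$. Being symmetric, $L$ is a function of $\Xi$, and it equals $\mathrm dP_\Lambda^B/\mathrm dQ_\Lambda^B$.

Write $L=L(x,z)$ with $x\in E$ and $z\in E^{N-1}$. Put $\Ent_\nu u=\int u\log(u/\int u\dd\nu)\dd\nu$. The tensorization of entropy~\cite[Chapter~4]{BLM} gives
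\begin{equation}\label{eq:tensor}
H(P_\Lambda^B|Q_\Lambda^B)\le N\int\Ent_\nu L(\cdot,z)\,\nu^{N-1}(\mathrm dz).
\end{equation}
The main theorems reduce to two propositions.

\begin{Prop}\label{p:bulk}
If $J$ is a compact interval and $B\subset J$, then
\[
H(P_\Lambda^B|Q_\Lambda^B)+\cE(L)\le Cv_\Lambda\mu(B).
\]
If moreover $a\in\ell^1$ and $B=J$, then $\inf_\cP\sup_\Lambda\cE(L,\cP)=0$.
\end{Prop}

\begin{Prop}\label{p:line}
Assume Condition~\ref{c:conv}, and let $B=\R$. There is a constant $C$ such that, for all $m\in\Z$ and all $\Lambda$,
\[
\mathcal I_m:=N\int_m^{m+1}\!\!\int\frac{(\partial_xL(x,z))^2}{L(x,z)}\,\mu^{N-1}(\mathrm dz)\,\mu(\mathrm dx)\le Cv_\Lambda e^{-|m|/C}.
\]
\end{Prop}

For the first proposition, we need an unbiased substitute for $q_k(x)/p(x)$ that vanishes whenever site $k$ contributes a point to $\Xi$.

\begin{Lem}\label{l:W}
The density $p$ is positive and locally Lipschitz. For each compact interval $J$ there are random functions $W_k$, $k\in\Zd$, such that for all $x,y\in J$:
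\begin{itemize}
\item[(a)] $0\le W_k(x)\le C\ind_{\{X_k\notin J\}}$ and $|W_k(x)-W_k(y)|\le C|x-y|$;
\item[(b)] $\E(W_k(x)\mid\cH_{\{k\}})=q_k(x)/p(x)$;
\item[(c)] $\Var\sum_{k\in\Lambda}W_k(x)\le CNv_\Lambda$;
\item[(d)] if $a\in\ell^1$, then $\Var\sum_{k\in\Lambda}(W_k(x)-W_k(y))\le N\eta(|x-y|)$, where $\eta$ is nondecreasing, does not depend on $\Lambda$, and satisfies $\eta(0+)=0$.
\end{itemize}
\end{Lem}

\begin{proof}[Proof of Proposition~\ref{p:bulk}]
Note that $\nu(*)\ge1-\mu(J)>0$. Define
\[
A(x)=\E\Big(\sum_{k\in\Lambda}W_k(x)\Bigm|\Xi\Big)\quad(x\in B),\qquad A(*)=\frac{N-\Xi(B)}{\nu(*)}.
\]
All these variables have mean $N$, and $A(x)\le CA(*)$ by Lemma~\ref{l:W}(a).

Let $\Xi_k$ be $\Xi$ without the contribution of site $k$. It is $\cH_{\{k\}}$-measurable, and it equals $\Xi$ whenever $W_k(x)\ne0$. For measurable $F\ge0$, Lemma~\ref{l:W}(b) therefore yields
\begin{equation}\label{eq:GNZ}
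\begin{split}
\sum_{k\in\Lambda}\E\big[\ind_B(X_k)F(X_k,\Xi_k)\big]
&=\sum_{k\in\Lambda}\int_B\E\big[F(x,\Xi_k)W_k(x)\big]\,\mu(\mathrm dx)\\
&=\int_B\E\big[F(x,\Xi)A(x)\big]\,\mu(\mathrm dx).
\end{split}
\end{equation}
Also $\sum_k\E[\ind_{\{X_k\notin B\}}F(*,\Xi_k)]=\nu(*)\,\E[F(*,\Xi)A(*)]$.

Let $Q'$ be the law, under $\nu^{N-1}$, of the configuration of entries of $z$ lying in $B$. The two identities above say that
\[
NL(x,\cdot)\,Q'=A(x)\,P_\Lambda^B\qquad\text{for $\nu$-almost every }x\in E,
\]
as measures on configurations. Let $\phi\ge0$ be positively homogeneous of degree one, with $\phi(0,0)=0$. The integral of $\phi$ applied to two densities does not depend on the dominating measure. Hence, for almost all $x,y\in E$,
\begin{equation}\label{eq:hom}
N\int\phi\big(L(x,z),L(y,z)\big)\,\nu^{N-1}(\mathrm dz)=\E\,\phi\big(A(x),A(y)\big).
\end{equation}

We claim that
\begin{equation}\label{eq:varA}
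\Var A(x)\le CNv_\Lambda,\qquad x\in E.
\end{equation}
For $x\in B$ this follows from Lemma~\ref{l:W}(c). For $x=*$, take $F(x,\Xi)=\Xi(B)$ in~\eqref{eq:GNZ}. This gives $\E[\Xi(B)(\Xi(B)-1)]=\E[\Xi(B)\int_BA\dd\mu]$, so
\[
\Var\Xi(B)=N\mu(B)+\Cov\Big(\Xi(B),\int_BA\dd\mu\Big)\le N+\tfrac12\Var\Xi(B)+CNv_\Lambda.
\]
Since $v_\Lambda\ge\|a\|_2^2>0$, the claim follows.

For a function $u\ge0$ and a number $s>0$, we have $\Ent_\nu u\le\int(u\log(u/s)-u+s)\dd\nu$ and $\Var_\nu\sqrt u\le\int(\sqrt u-\sqrt s)^2\dd\nu$. Both are at most $\int(u-s)^2/s\dd\nu$. This last bound also holds for $s=0$, with the conventions $0/0=0$ and $t/0=\infty$ for $t>0$. Take $u=L(\cdot,z)$ and $s=L(*,z)$. By~\eqref{eq:tensor} and~\eqref{eq:hom},
\[
H(P_\Lambda^B|Q_\Lambda^B)+\cE(L)\le2\int_B\E\,\frac{(A(x)-A(*))^2}{A(*)}\,\mu(\mathrm dx).
\]
Because $A(x)\le CA(*)$, the fraction is at most
\[
\frac2N\big(A(x)-A(*)\big)^2+CN\ind_{\{A(*)<N/2\}}.
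\]
By~\eqref{eq:varA} and Chebyshev's inequality, its mean is at most $Cv_\Lambda$. This proves the first assertion.

Now let $a\in\ell^1$ and $B=J$. Let $\cP$ consist of $\{*\}$ and intervals of length at most $\delta$. For $x,y$ in the same interval, $|A(x)-A(y)|\le CN\delta$, and so
\[
\big(\sqrt{A(x)}-\sqrt{A(y)}\big)^2\le\frac2N\big(A(x)-A(y)\big)^2+CN\delta\,\ind_{\{A(x)<N/2\}}.
\]
The mean of the right side is at most $2\eta(\delta)+C\delta$. Write the variance of $\sqrt{L(\cdot,z)}$ on each cell as half the mean squared difference at two independent points. Then~\eqref{eq:hom} gives $\cE(L,\cP)\le\eta(\delta)+C\delta$.
\end{proof}

When $B=\R$, every site contributes to $\Xi$, and this argument is unavailable. Instead we exchange a value near $m$ with a value slightly closer to the origin, where observations are more plentiful.

Assume Condition~\ref{c:conv} and fix $m\in\Z$. Put $D=[m-3,m-2]$ if $m\ge0$, and $D=[m+3,m+4]$ if $m<0$. Let $\kappa$ be a smooth probability density supported in $D$. Let $\chi$ be smooth, with $\ind_{[m,m+1]}\le\chi\le\ind_{[m-1,m+2]}$. We take both to be translates of fixed functions, and we set $\mu_m=\mu([m-1,m+2])$. Define
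\[
\xi_k=\Big(\log\frac{q_k}p\Big)'(X_k),\qquad V_k(x)=\frac{\kappa(X_k)\,q_k(x)}{q_k(X_k)\,p(x)},\qquad S=\sum_{k\in\Lambda}\chi(X_k)(1+\xi_k^2),
\]
and define $Z\ge0$ by
\[
Z^2=\sup_{x\in[m,m+1]}\Big\{\Big(\sum_{k\in\Lambda}(V_k(x)-1)\Big)^2+\Big(\sum_{k\in\Lambda}V_k'(x)\Big)^2+\sum_{k\in\Lambda}V_k(x)^2\Big\}.
\]

\begin{Lem}\label{l:V}
Under Condition~\ref{c:conv}, the functions $q_k,q_k',q_k''$ are bounded by a constant, $p\in C^2(\R)$, and $C^{-1}\le-(\log p)''\le C$. The variables $\xi_k$ and $\sup_{[m,m+1]}(|V_k|+|V_k'|)$ are square integrable. With $C$ independent of $m$,
\[
\E S\le CN\mu_m,\qquad\Var S\le CNv_\Lambda\mu_m,\qquad\E Z^2\le CNv_\Lambda\,\mu_m^{-1}e^{-|m|/C}.
\]
\end{Lem}

\begin{proof}[Proof of Proposition~\ref{p:line}]
Let $\pi(1),\dots,\pi(N)$ be the random ordering of $\Lambda$, and let $\cG=\sigma(X_{\pi(1)},\dots,X_{\pi(N)})$. As a function of $x$, $L(x,z)$ is proportional to the conditional mean of $q_{\pi(1)}(x)/p(x)$ given $(X_{\pi(2)},\dots,X_{\pi(N)})=z$. Lemma~\ref{l:V} allows differentiation under this mean. By Bayes' formula, $\partial_x\log L$ evaluated at the list is $\E(\xi_{\pi(1)}\mid\cG)$. By symmetry,
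\begin{equation}\label{eq:Im}
\mathcal I_m=\sum_{r=1}^N\E\Big[\ind_{[m,m+1]}(X_{\pi(r)})\,\big\{\E(\xi_{\pi(r)}\mid\cG)\big\}^2\Big].
\end{equation}

We approximate $\xi_i$ by an average whose conditional mean vanishes. For distinct $i,k\in\Lambda$, put
\[
R_{ik}=\frac{\kappa(X_k)\,(\partial_1q_{ik}-\partial_2q_{ik})(X_i,X_i)}{p(X_i)\,q_{ik}(X_i,X_k)},\qquad R_i=\frac1N\sum_{k\in\Lambda\setminus\{i\}}R_{ik}.
\]
Since $q_k$ is proportional to $q_{ik}(X_i,\cdot)$ and $q_i$ to $q_{ik}(\cdot,X_k)$, we have
\begin{equation}\label{eq:R}
R_{ik}=V_k(X_i)(\xi_i+e_{ik})-V_k'(X_i),
\end{equation}
where $e_{ik}=(\partial_1\log q_{ik})(X_i,X_i)-(\partial_1\log q_{ik})(X_i,X_k)$. By~\eqref{eq:q},
\[
|e_{ik}|\le C|X_i-X_k|\sum_j|c_{j-i}c_{j-k}|.
\]
The last sum is square summable in $k$, because $c\in\ell^1$.

Suppose that $X_i\in[m,m+1]$. Then $V_i\equiv0$, and $|X_i-X_k|\le5$ unless $V_k\equiv0$. Summing~\eqref{eq:R} over $k$, and applying the Cauchy--Schwarz inequality to the terms with $e_{ik}$, gives
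\begin{equation}\label{eq:close}
|\xi_i-R_i|\le C(1+\xi_i^2)^{1/2}\,Z/N\qquad\text{on }\{X_i\in[m,m+1]\}.
\end{equation}

Next let $F(x,\Xi)$ be bounded and vanish for $x\notin[m,m+1]$. By~\eqref{eq:R} and Lemma~\ref{l:V}, $F(X_i,\Xi)R_{ik}$ is integrable. Let $\Xi_{ik}$ be $\Xi$ without sites $i$ and $k$. The conditional mean of $F(X_i,\Xi)R_{ik}$ given $\cH_{\{i,k\}}$ is
\[
\iint F(x,\Xi_{ik}+\delta_x+\delta_y)\,\frac{\kappa(y)}{p(x)}\,(\partial_1q_{ik}-\partial_2q_{ik})(x,x)\dd x\dd y.
\]
Since $q_{ki}(x,y)=q_{ik}(y,x)$, this expression changes sign when $i$ and $k$ are interchanged. Thus $\sum_{i\in\Lambda}\E[F(X_i,\Xi)R_i]=0$.

A bounded function of the list, averaged over all orderings with $\pi(r)=i$, has the form $F(X_i,\Xi)$ with $F$ not depending on $i$. We conclude that
\begin{equation}\label{eq:zero}
\E\big(\ind_{[m,m+1]}(X_{\pi(r)})\,R_{\pi(r)}\bigm|\cG\big)=0.
\end{equation}

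Put $\theta=\min\{1,CN^{-2}\E(Z^2\mid\cG)\}$. On the event $\{X_{\pi(r)}\in[m,m+1]\}$ we have
\[
\big\{\E(\xi_{\pi(r)}\mid\cG)\big\}^2\le\theta\,\E(1+\xi_{\pi(r)}^2\mid\cG).
\]
Indeed, the first entry of the minimum comes from Jensen's inequality. The second comes from~\eqref{eq:close}, \eqref{eq:zero} and the conditional Cauchy--Schwarz inequality. Insert this bound in~\eqref{eq:Im}. Since $\theta$ is $\cG$-measurable and $\theta^2\le\theta$,
\[
\mathcal I_m\le\E(\theta S)\le\E S\;\E\theta+(\Var S\;\E\theta)^{1/2}.
\]
By Lemma~\ref{l:V}, $\E\theta\le Cv_\Lambda(N\mu_m)^{-1}e^{-|m|/C}$. The bounds on $\E S$ and $\Var S$ complete the proof.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{t:local} and~\ref{t:global}]
Theorem~\ref{t:local} is part of Proposition~\ref{p:bulk}.

Under Condition~\ref{c:conv}, $\mu$ is strongly log-concave by Lemma~\ref{l:V}. It therefore satisfies the logarithmic Sobolev and Poincar\'e inequalities~\cite{BGL}, which give
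\[
\Ent_\mu u+\Var_\mu\sqrt u\le C\int\frac{(u')^2}u\dd\mu.
\]
With~\eqref{eq:tensor} and Proposition~\ref{p:line}, we obtain
\begin{equation}\label{eq:line}
H(P_\Lambda^\R|Q_\Lambda^\R)+\cE(L)\le C\sum_m\mathcal I_m\le Cv_\Lambda.
\end{equation}

For the lower bound, let $G=N^{-1}(\int x\,\Xi(\mathrm dx))^2$. The law $\mu$ is centered and sub-Gaussian, so $\int e^{tG}\dd Q_\Lambda^\R\le2$ for some $t>0$ independent of $\Lambda$. The variational inequality for entropy gives $t\int G\dd P_\Lambda^\R\le H(P_\Lambda^\R|Q_\Lambda^\R)+\log2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cont}]
We first check~\eqref{eq:hyp}. For compact $J$ it is Proposition~\ref{p:bulk}. For $J=\R$, its first part is~\eqref{eq:line}. For its second part, fix an integer $M\ge1$. Partition $\R$ into $(-\infty,-M)$, $(M,\infty)$ and intervals of length at most $\delta$.

Conditioned on either half-line, $\mu$ has Poincar\'e constant at most $C$, by strong log-concavity~\cite{BL}. Conditioned on one of the short intervals, it has Poincar\'e constant at most $C_M\delta^2$, since $p$ is bounded above and below on $[-M,M]$. By Proposition~\ref{p:line},
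\[
\cE(L,\cP)\le C\sum_{|m|\ge M}\mathcal I_m+C_M\delta^2\sum_m\mathcal I_m\le Ce^{-M/C}+CC_M\delta^2.
\]
Choosing $M$ and then $\delta$ proves~\eqref{eq:hyp}.

Extend each $h\in\cD$ by $h(*)=0$. The centered versions of these functions are dense in $L_0^2(\nu)$, which we identify with $\mathcal L$. The perturbed i.i.d.\ law in (ii) has density $e^{\G_n(h)}/\int e^{\G_n(h)}\dd Q_n$ with respect to $Q_n$, and the denominator is bounded in $n$. So (ii) follows from Theorem~\ref{t:abs}(i), applied to $F_n=\phi(T_n)-\E\phi(T)$ with $\phi$ bounded and continuous.

For (iii) we use the central limit theorem of El Machkouri et al.~\cite{EVW}. It applies to the translates of a square-integrable function of the innovations, provided the $L^2$ effects of resampling single innovations are summable. It states that the covariances are then absolutely summable. Moreover, if the variance $s_n^2$ of the sum over $\Lambda_n$ tends to infinity, the centered sum divided by $\sqrt N$ is at vanishing L\'evy distance from $\cN(0,s_n^2/N)$.

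For $h\in\cD$, resampling $\epsilon_j$ changes $h(X_0)$ by at most $C|a_{-j}|$ in $L^2$. By dominated convergence, $s_n^2/N\to\Gamma(h)$. Hence $\G_n(h)\Rightarrow\cN(0,\Gamma(h))$ under $P_n$, the case $\Gamma(h)=0$ being trivial. Theorem~\ref{t:abs}(ii) now gives (iii), and it gives (i) whenever the limits $\lambda_k$ exist. Every subsequence has a further subsequence along which they exist, so (i) holds in general.
\end{proof}

\section{Proofs}\label{s:proofs}

\begin{proof}[Proof of Lemma~\ref{l:cond}]
For $t\in\R^I$, put $u_j(t)=\sum_{k\in I}c_{j-k}t_k$. By Condition~\ref{c:AR}, adding $u(t)$ to $\epsilon$ adds $t$ to $X_I=(X_k)_{k\in I}$ and changes no other $X_k$. Let
\[
\ell(t)=\exp\Big\{-\sum_j\big[U(\epsilon_j+u_j(t))-U(\epsilon_j)\big]\Big\}.
\]
Since $|U'(x)|\le C(1+|x|)$ and $c\in\ell^1$, the series almost surely converges absolutely, locally uniformly in $t$.

The innovation density is positive and has finite Fisher information $\E U'(\epsilon_0)^2$. By the theorems of Kakutani and Shepp~\cite{Shepp}, every $\ell^2$ translate of the law of $\epsilon$ is equivalent to that law, and the density is the product of the coordinate densities. That is, $\E[\Psi(\epsilon+u(t))\ell(t)]=\E\Psi(\epsilon)$ for measurable $\Psi\ge0$.

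Let $w$ be a positive probability density on $\R^I$. For $\cH_I$-measurable $F\ge0$ and Borel $\phi\ge0$,
\begin{equation}\label{eq:shift}
\begin{split}
\E[F\phi(X_I)]&=\int\E[F\phi(X_I)w(X_I-t)]\dd t\\
&=\E\Big[Fw(X_I)\int\phi(X_I+t)\ell(t)\dd t\Big].
\end{split}
\end{equation}
Taking $F=\phi=1$ shows that $\int\ell<\infty$ almost surely. Put $q(x)=\ell(x-X_I)/\int\ell$. This normalized function depends on $\epsilon$ only through the variables $\epsilon_j-u_j(X_I)=\sum_{k\notin I}c_{j-k}X_k$, so it is $\cH_I$-measurable. The right side of~\eqref{eq:shift} is unchanged when $(F,\phi)$ is replaced by $(F\int\phi q,1)$. Hence $\E[F\phi(X_I)]=\E[F\int\phi q]$.
\end{proof}

The other two proofs use a common variance bound. Let $\Psi_0$ be a square-integrable function of the innovations, with translates $\Psi_k$. Let $\Psi_0^{(j)}$ be its value after $\epsilon_j$ is replaced by an independent copy, and put $\Delta_j=\|\Psi_0-\Psi_0^{(j)}\|_2$. The Efron--Stein inequality~\cite{BLM} gives
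\begin{equation}\label{eq:ES}
\Var\sum_{k\in\Lambda}\Psi_k\le\sum_j\Big(\sum_{k\in\Lambda}\Delta_{j-k}\Big)^2\le N\Big(\sum_j\Delta_j\Big)^2.
\end{equation}
Set $\alpha_j=|a_{-j}|+|c_j|$. Since $\|c\|_1^2\le Cv_\Lambda$, the first inequality in~\eqref{eq:ES} shows that
\begin{equation}\label{eq:ES2}
\Delta_j\le s\,\alpha_j\ \text{ for all }j\quad\Longrightarrow\quad\Var\sum_{k\in\Lambda}\Psi_k\le Cs^2Nv_\Lambda.
\end{equation}

We now work at site $0$ and drop that index. Write $q=e^{-g}$. By~\eqref{eq:q} and Condition~\ref{c:U},
\begin{equation}\label{eq:g}
g'(x)=\sum_jc_jU'\big(\epsilon_j+c_j(x-X_0)\big),\qquad|g'(x)-g'(y)|\le C(1+|x-y|).
\end{equation}
In particular,
\begin{equation}\label{eq:taylor}
q(x+t)\ge q(x)\exp\{-tg'(x)-C(|t|+t^2)\}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{l:W}]
Let $J\subset[-M,M]$. Choose a compactly supported Lipschitz function $\omega:\R\to[0,1]$ that vanishes on $[-M,M]$ and equals one on $\{M+1\le|y|\le3M+4\}$. Put
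\[
\rho(x)=\frac{q(x)}{\int\omega q},\qquad W(x)=\frac{\omega(X_0)\rho(x)}{p(x)},
\]
and let $W_k$ be the translates of $W$. Property (b) is immediate.

By~\eqref{eq:taylor}, $q(x+t)+q(x-t)\ge q(x)/C$ for $t\in[2M+2,2M+3]$. For these $t$ and $|x|\le M+1$, we have $\omega(x\pm t)=1$. Integrating in $t$ shows that $\rho\le C$ on $[-M-1,M+1]$. Next, \eqref{eq:taylor} with $t=\pm1$ gives $\rho(x)e^{|g'(x)|}\le C$ for $|x|\le M$. Thus $|\rho'|=\rho|g'|\le C$ on $[-M,M]$. It follows that $p(x)=\E[\omega(X_0)\rho(x)]$ is positive and Lipschitz on $[-M,M]$, and that (a) holds.

Now replace $\epsilon_j$ by $\epsilon_j+e$, and mark the new quantities with a tilde. Then $X_0$ moves by $s=a_{-j}e$. By~\eqref{eq:g} and Condition~\ref{c:U},
\[
|\tilde g'(x)-g'(x-s)|\le C|c_j|(1+|e|).
\]
Integrating the inequality in~\eqref{eq:g} also gives
\[
|g(x-s)-g(x)-g(y-s)+g(y)|\le C|s|(1+|x-y|).
\]
Hence, for $x\in J$ and $y\in\operatorname{supp}\omega$, the difference $g(x)-g(y)$ changes by at most $C\alpha_j(1+|e|)$. Since $1/\rho(x)=\int\omega(y)e^{g(x)-g(y)}\dd y$, the same is true of $\log\rho(x)$. As $\rho$ and $\tilde\rho$ are bounded and $\omega$ is Lipschitz, we obtain
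\[
\|W(x)-W^{(j)}(x)\|_2\le C\alpha_j.
\]
Now (c) follows from~\eqref{eq:ES2}.

For $\Psi_0=W(x)-W(y)$ we have $\Delta_j\le C\min(\alpha_j,|x-y|)$. So~\eqref{eq:ES} gives (d) with $\eta(\delta)=C(\sum_j\min(\alpha_j,\delta))^2$. When $a\in\ell^1$, this tends to zero with $\delta$, by dominated convergence.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:V}]
By~\eqref{eq:g} and Condition~\ref{c:conv}, $g''$ and $g'''$ are bounded by a constant. Integrating~\eqref{eq:taylor} over $|t|\le1$ gives $q(1+|g'|)^2\le C$. So $q,q',q''$ are bounded and $p\in C^2(\R)$.

The function $q(x)e^{Cx^2}$ is log-convex, and hence so is its expectation $p(x)e^{Cx^2}$. On the other hand, every nonzero partial sum of~\eqref{eq:X} is strongly log-concave, with parameter at least $\inf U''/\|a\|_2^2$; see~\cite{BL}. This property passes to the weak limit. Thus $\beta=-p'/p$ satisfies
\begin{equation}\label{eq:beta}
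C^{-1}\le\beta'\le C.
\end{equation}
In particular $|\beta(x)|\le C(1+|x|)$. For $x\in[m-1,m+2]$ and $y\in D$ we have $1\le|x-y|\le5$, with $y<x$ if $m\ge0$ and $y>x$ if $m<0$. Integrating $\beta$ between $y$ and $x$ gives $p(x)\le Ce^{-|m|/C}p(y)$. Therefore
\begin{equation}\label{eq:gain}
\int_D\frac{\mathrm dy}{p(y)}\le C\mu_m^{-1}e^{-|m|/C}.
\end{equation}

Since $(\log(q/p))''$ is bounded,
\begin{equation}\label{eq:ratio}
\frac{q(X_0+t)\,p(X_0)}{q(X_0)\,p(X_0+t)}=\exp\{t\xi+O(t^2)\},\qquad t\in\R.
\end{equation}
For fixed $t$, the left side has conditional mean one given $X_0$. To see this, multiply it by $\phi(X_0)$ and condition on $\cH_{\{0\}}$. The expectation becomes
\[
\int\phi(y)\,\frac{p(y)}{p(y+t)}\,\E q(y+t)\dd y=\E\phi(X_0).
\]
Consequently,
\begin{equation}\label{eq:subg}
\E(e^{t\xi}\mid X_0)\le e^{Ct^2},\qquad t\in\R.
\end{equation}

Write $\nabla_j=\partial/\partial\epsilon_j$. Since $\inf U''>0$, the Poincar\'e inequality for $\epsilon_j$ gives $\Delta_j\le C\|\nabla_j\Psi_0\|_2$. We have $\xi=\beta(X_0)-\sum_jc_jU'(\epsilon_j)$, so $|\nabla_j\xi|\le C\alpha_j$. Hence
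\[
\big|\nabla_j\big(\chi(X_0)(1+\xi^2)\big)\big|\le C\alpha_j(1+\xi^2)\ind_{[m-1,m+2]}(X_0).
\]
The bounds on $\E S$ and $\Var S$ now follow from~\eqref{eq:subg} and~\eqref{eq:ES2}.

It remains to bound $Z$. Put $\Theta=\ind_D(X_0)\,p(X_0)^{-1}e^{6|\xi|}$. By~\eqref{eq:subg} and~\eqref{eq:gain},
\[
\E\Theta^2\le C\mu_m^{-1}e^{-|m|/C}.
\]
We have $V(x)=\kappa(X_0)\,p(x)^{-1}e^{g(X_0)-g(x)}$, and
\[
V'=(\beta-g')V,\qquad V''=\big\{(\beta-g')^2+\beta'-g''\big\}V.
\]
Let $x\in[m,m+1]$ and $X_0\in D$. Then $\beta(x)-g'(x)=\xi+O(1)$. Writing $\epsilon_j^x=\epsilon_j+c_j(x-X_0)$, we get from~\eqref{eq:q} that
\begin{align*}
\nabla_j\{g(x)-g(X_0)\}&=U'(\epsilon_j^x)-U'(\epsilon_j)-a_{-j}g'(x)=O\big(\alpha_j(1+|m|+|\xi|)\big),\\
\nabla_jg'(x)&=c_jU''(\epsilon_j^x)-a_{-j}g''(x)=O(\alpha_j),\\
\nabla_jg''(x)&=c_j^2U'''(\epsilon_j^x)-a_{-j}g'''(x)=O(\alpha_j).
\end{align*}
By~\eqref{eq:ratio}, also $p(x)^{-1}e^{g(X_0)-g(x)}\le Cp(X_0)^{-1}e^{5|\xi|}$. So, for $r=0,1,2$ and $x\in[m,m+1]$,
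\begin{equation}\label{eq:Vr}
|\partial_x^rV(x)|\le C\Theta,\qquad|\nabla_j\partial_x^rV(x)|\le C\alpha_j(1+|m|)\Theta.
\end{equation}
Together with~\eqref{eq:subg}, this gives the stated square integrability.

Conditioning on $\cH_{\{0\}}$ shows that $\E V(x)=1$, and hence $\E V'(x)=\E V''(x)=0$. By~\eqref{eq:ES2} and~\eqref{eq:Vr}, the function $Y(x)=\sum_{k\in\Lambda}(V_k(x)-1)$ satisfies
\[
\E\big[Y(x)^2+Y'(x)^2+Y''(x)^2\big]\le CNv_\Lambda(1+m^2)\,\E\Theta^2.
\]
On an interval of length one, $\sup u^2\le2\int(u^2+(u')^2)$. Apply this to $Y$ and $Y'$, and use the first bound in~\eqref{eq:Vr} for $\sum_kV_k^2$. We obtain $\E Z^2\le CNv_\Lambda(1+m^2)\,\E\Theta^2$. Enlarging $C$ absorbs the factor $1+m^2$ into the exponential.
\end{proof}

\end{document}
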